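# Multiplicative Dual-Valued Norms: Entropy, Free Energy, and Effective Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over the real field, the Schatten norms are the only unitarily invariant norms that are defined for matrices of all sizes, ignore zero padding, and are multiplicative under Kronecker products. We determine all dual-valued norms with these properties, assuming no continuity. The standard part is always a Schatten $p$-norm. For $p=1$, the norm differs from the dual continuation by a unique mixture of Rényi entropies of orders in $[0,1]$. For $p=\infty$, its infinitesimal part is given by a unique mixture of free energies and a multiplicity term. For $1<p<\infty$, every additive functional of the normalized spectrum occurs. The norms in this list that can be evaluated block by block are those with a dual exponent, under a measurability hypothesis when $1<p<\infty$. As an application, effective information is the infinitesimal part of a row-wise norm of exponent $1+\epsilon$. Time-reversal symmetry characterizes it, up to a factor, among the row-wise norms built from our list. For a chain of positive blocks with an irreducible infinitesimal coupling, the free-energy norms give the heat trace of the symmetrized macro-dynamics, and hence the number of macro-states.

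## 1. Introduction

Dual numbers attach a first-order variation to a real quantity, and their total order makes it meaningful to use them as values of norms. Qi, Ling, and Yan (2022) [16] used this order to study the 1-, 2-, and $\infty$-norms of dual vectors. Miao and Huang (2023) [13] treated integer exponents and operator norms. Wei, Ding, and Wei (2024) [20] extended every real norm by its Gâteaux derivative, a construction they call dual continuation. They also showed that the dual-valued Schatten $p$-norms with $1\le p<2$ have the same maximizers as a dual version of effective information (EI), the measure underlying causal emergence [8, 21].

EI and the Schatten norms have a second feature in common. Running two Markov chains independently corresponds to a Kronecker product, under which EI is additive and the Schatten norms are multiplicative. Aubrun and Nechita (2011) [2] proved that multiplicativity characterizes the real Schatten norms; see also [6]. This raises a question that appears not to have been considered.

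> *Which dual-valued norms are multiplicative, and does effective information itself come from one?*

Our main results, Theorems 3.2 and 5.2, give the complete list of permutation-invariant vector norms and unitarily invariant matrix norms that are multiplicative. It is much larger than the list of dual continuations. At the two endpoints, the norm axioms force the new terms to be the basic quantities of statistical mechanics: entropies for $p=1$ and free energies for $p=\infty$. For instance, for each temperature $T>0$ there is such a norm with
$$f(1+a\epsilon,\,1+b\epsilon)=1+T\ln\big(e^{a/T}+e^{b/T}\big)\epsilon .$$
The dual-valued $\infty$-norm of [16, 20] is its limit at $T=0$. Theorem 6.2 answers the second half of the question affirmatively.

The proofs build on work about additive functionals. Mu, Pomatto, Strack, and Tamuz (2021, 2024) [14, 15] classified additive divergences and monotone additive statistics. Together with Gour and Tomamichel (2021) [7], their work classifies entropies. Rubboli, Haapasalo, and Tomamichel (2026) [17] extended this to conditional entropies and determined which Rényi mixtures are admissible there. These results concern real vectors, and control a dual-valued norm only on special inputs. The additional step is to show that those inputs determine the norm, which we do by two tensor-power arguments (Lemmas 3.5 and 3.7).

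Entropy is also known to arise from deformations of addition, in work of Cathelineau [4], Kontsevich [9], and Marcolli and Thorngren [11], the last following Connes and Consani. Mutual information appears as a limit of mixed norms in Sibson (1969) [18].

Section 2 collects notation and quoted results. Section 3 classifies the vector norms, and Section 4 characterizes dual exponents. Section 5 passes to matrices, Section 6 treats causal emergence, and Section 7 concludes.

## 2. Preliminaries

We write $a=a_{\rm s}+a_{\rm i}\epsilon\in\mathbb{DR}$ with $\epsilon^2=0$, and likewise for vectors and matrices. The ring $\mathbb{DR}$ is ordered lexicographically, and $|a|=\max\{a,-a\}$. Although it is not a field,
$$0\le a\le b\quad\Longrightarrow\quad a=\lambda b\ \text{ for some }\lambda\in\mathbb{DR},\ 0\le\lambda\le1. \tag{2.1}$$
Indeed, take $a/b$ if $b_{\rm s}>0$, take $a_{\rm i}/b_{\rm i}$ if $b_{\rm s}=0<b_{\rm i}$, and take $0$ if $b=0$.

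A *dual-valued norm* is a $\mathbb{DR}$-valued function with $f(x)>0$ for $x\ne0$, $f(ax)=|a|f(x)$ for $a\in\mathbb{DR}$, and $f(x+x')\le f(x)+f(x')$. The *dual continuation* of a real norm is
$$\|x\|=\|x_{\rm s}\|+\mathcal D_{x_{\rm i}}\|x_{\rm s}\|\,\epsilon,\qquad \mathcal D_z\|v\|=\lim_{t\downarrow0}\frac{\|v+tz\|-\|v\|}{t}.$$

**Lemma 2.1** ([20, Theorems 4.2, 5.2, 5.6]). *The dual continuation of a vector or matrix norm is a dual-valued norm. If the real matrix norm is unitarily invariant, its continuation is invariant under multiplication by orthogonal dual matrices.*

The continuation of $\|\cdot\|_p$ is multiplicative under $\otimes$, by the product rule.

**Lemma 2.2** ([2, Theorem 1.1]). *A permutation-invariant norm on finitely supported real sequences that is multiplicative under $\otimes$ equals $\|\cdot\|_p$ for some $p\in[1,\infty]$.*

Concatenation of vectors is denoted by $\oplus$, the all-one vector by $\mathbf 1_n$, and $u_n=\mathbf 1_n/n$. For a probability vector $\rho$, the Rényi entropies are
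$$H_\alpha(\rho)=\frac1{1-\alpha}\ln\sum_{\rho_j>0}\rho_j^\alpha,\qquad 0\le\alpha\le\infty,$$
with limits taken at $1$ and $\infty$. Thus $H_1$ is the Shannon entropy. For $0\le\alpha\le1$, $H_\alpha$ is concave on the closed simplex.

An *additive functional* is a real function $R$ on probability vectors of all lengths that is unchanged by permutations and zero padding and satisfies $R(\rho\otimes\rho')=R(\rho)+R(\rho')$.

**Lemma 2.3** ([7, 14]; in this form [17, Proposition II.4]). *If a nonnegative additive functional $H$ satisfies $H(S\rho)\ge H(\rho)$ for all doubly stochastic $S$, then $H=\int_{[0,\infty]}H_\alpha\,d\mu(\alpha)$ for a finite positive Borel measure $\mu$.*

For real vectors $y,z$, let $y\boxplus z$ be the vector of all sums $y_j+z_k$. The *free energies* are
$$F_T(y)=T\ln\sum_je^{y_j/T}\quad(T>0),\qquad F_0(y)=\max_jy_j .$$
They are convex and additive under $\boxplus$.

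Let $C_m(y,t)$ count the entries of $y^{\boxplus m}$ that are at least $mt$, and put $J_y(t)=\inf_{a\ge0}\big(\ln\sum_je^{ay_j}-at\big)$.

**Lemma 2.4** (Chernoff and Cramér; see [2, Proposition 2.3]). *We have $C_m(y,t)\le e^{mJ_y(t)}$. If $t\le\max_jy_j$, then $\frac1m\ln C_m(y,t)\to J_y(t)$.*

## 3. Multiplicative Dual-Valued Vector Norms

### 3.1. Definitions

**Definition 3.1.** A *multiplicative vector norm* is a function $f$ on dual vectors of all lengths such that

1. $f$ is a dual-valued norm on each $\mathbb{DR}^n$;
2. $f$ is unchanged by permuting entries and appending zeros;
3. $f(x\otimes x')=f(x)f(x')$.

For a real vector $v\neq0$ and $p<\infty$, put $\rho_p(v)=(|v_j|^p/\|v\|_p^p)_j$. For a dual vector with entries $x_{\rm s}^j+x_{\rm i}^j\epsilon$ and $x_{\rm s}\ne0$, put
$$\mathcal I(x)=\{j:|x_{\rm s}^j|=\|x_{\rm s}\|_\infty\},\qquad y(x)=\big(x_{\rm i}^j/x_{\rm s}^j\big)_{j\in\mathcal I(x)} .$$

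**Theorem 3.2 (Classification).** *A function $f$ is a multiplicative vector norm if and only if there is $p\in[1,\infty]$ such that $f(x)=\|x_{\rm i}\|_p\epsilon$ for $x_{\rm s}=0$, and the corresponding formula below holds for $x_{\rm s}\ne0$.*

(i) *If $p=1$, then for a finite positive Borel measure $\mu$ on $[0,1]$,*
$$f(x)=\|x\|_1\Big(1-\epsilon\int H_\alpha\big(\rho_1(x_{\rm s})\big)\,d\mu(\alpha)\Big).$$

(ii) *If $1<p<\infty$, then for an arbitrary additive functional $R$,*
$$f(x)=\|x\|_p\big(1+R(\rho_p(x_{\rm s}))\,\epsilon\big).$$

(iii) *If $p=\infty$, then for a number $c\ge0$ and a Borel probability measure $\nu$ on $[0,\infty)$ with finite mean,*
$$f(x)=\|x_{\rm s}\|_\infty\Big(1+\epsilon\Big[c\ln|\mathcal I(x)|+\int F_T\big(y(x)\big)\,d\nu(T)\Big]\Big).$$

*The data $p$, $\mu$, $R$, and $(\nu,c)$ are uniquely determined by $f$.*

The dual continuations are the cases $\mu=0$, $R=0$, and $(\nu,c)=(\delta_0,0)$. The proof requires five lemmas, in which $f$ denotes a multiplicative vector norm.

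### 3.2. Properties

**Lemma 3.3.**

(i) *There is $p\in[1,\infty]$ such that $f(x)_{\rm s}=\|x_{\rm s}\|_p$ for all $x$, and $f(v\epsilon)=\|v\|_p\epsilon$ for real $v$. On scalars, $f(a)=|a|$.*

(ii) *$f$ is invariant under sign changes of entries, and $0\le x\le z$ implies $f(x)\le f(z)$.*

(iii) *$f(x)\le\|x\|_p+f(x_{\rm s})_{\rm i}\,\epsilon$, with equality if $\|\cdot\|_p$ is differentiable at $x_{\rm s}$.*

*Proof.* (i) For real $v$, set $N(v)=f(v)_{\rm s}$. Homogeneity gives $f(v\epsilon)=N(v)\epsilon$, so $N(v)>0$ for $v\neq0$. Thus $N$ is a real norm to which Lemma 2.2 applies. The triangle inequality gives $|f(x)-f(x_{\rm s})|\le N(x_{\rm i})\epsilon$, so $f(x)_{\rm s}=N(x_{\rm s})$. Finally, $f(1)$ is an invertible idempotent, hence equals $1$.

(ii) We argue as in [2]. A sign change in $x$ permutes the entries of $x\otimes(1,-1)$, and $f(1,-1)$ is invertible. This gives sign invariance. For monotonicity, we may assume that $x$ and $z$ differ only in entry $j$. By (2.1), $x_j=\lambda z_j$ with $0\le\lambda\le1$. Then $x=\frac{1+\lambda}2z+\frac{1-\lambda}2z'$, where $z'$ is $z$ with entry $j$ negated. Hence $f(x)\le f(z)$.

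(iii) Write $f(v+y\epsilon)=\|v\|_p+g(v,y)\epsilon$ for real $v,y$. For real $z$ and $b>0$,
$$(1+b\epsilon)\big(v+(y+z)\epsilon\big)=(v+y\epsilon)+(z+bv)\epsilon .$$
Therefore $g(v,y+z)-g(v,y)\le\|z+bv\|_p-b\|v\|_p$. Letting $b\to\infty$ gives
$$g(v,y+z)-g(v,y)\le\mathcal D_z\|v\|_p .$$
With $v=x_{\rm s}$, the choice $(y,z)=(0,x_{\rm i})$ proves the inequality. At a point of differentiability, the choice $(x_{\rm i},-x_{\rm i})$ proves its reverse. ∎

### 3.3. The Case $p=1$

Here we define $H$ on real probability vectors by $f(\rho)=1-H(\rho)\epsilon$.

**Lemma 3.4.** *There is a unique finite positive measure $\mu$ on $[0,1]$ with $H=\int H_\alpha\,d\mu$.*

*Proof.* The functional $H$ is additive, and it is concave by the triangle inequality. It vanishes at the vertices of the simplex, so $H\ge0$. By Birkhoff's theorem, it does not decrease under doubly stochastic matrices. Lemma 2.3 gives a representing measure $\mu$ on $[0,\infty]$. If $\kappa$ is its mass, then $H(u_N)=\kappa\ln N$.

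Fix $0<\lambda<1$ and let $\rho^N=(1-\lambda)\oplus\lambda u_N$. Concavity gives $H(\rho^N)\ge\lambda\kappa\ln N$. On the other hand, $H_\alpha(\rho^N)\le\ln(N+1)$ for all $\alpha$, and $H_\alpha(\rho^N)$ is bounded in $N$ for each $\alpha>1$. Dividing by $\ln N$ and using dominated convergence yields $\lambda\kappa\le\mu([0,1])$. Letting $\lambda\to1$ shows that $\mu$ is carried by $[0,1]$.

For uniqueness, fix $b>0$ and take $\rho^N=(1-N^{-1/b})\oplus N^{-1/b}u_N$. Dominated convergence gives
$$\lim_{N\to\infty}\frac{b\,H(\rho^N)}{\ln N}=\int_{[0,1)}\Big(b-\frac{\alpha}{1-\alpha}\Big)_+d\mu(\alpha).$$
The right derivative in $b$ is $\mu([0,\frac b{1+b}])$. These values and $\kappa=H(u_2)/\ln2$ determine $\mu$. ∎

Lemma 3.3(iii) does not determine $f(x)$ when $x$ has purely infinitesimal entries. The next lemma does, because such entries are rare in high tensor powers.

**Lemma 3.5.** *If $x\ge0$ and $x_{\rm s}$ is a probability vector, then $f(x)=\|x\|_1\big(1-H(x_{\rm s})\epsilon\big)$.*

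*Proof.* Define a real number $d(x)$ by
$$f(x)=\|x\|_1\big(1-[H(x_{\rm s})+d(x)]\epsilon\big).$$
Then $d$ is additive under $\otimes$, and $d\ge0$ by Lemma 3.3(iii).

Delete the zero entries of $x$. Suppose that $n$ entries remain, of which $r$ have nonzero standard part. For real $\eta>0$, put $\rho^\eta=(x_{\rm s}+\eta u_n)/(1+\eta)$. The 1-norm is differentiable at $x_{\rm s}+\eta u_n$, so
$$f(x+\eta u_n)=\|x\|_1+\eta-(1+\eta)H(\rho^\eta)\epsilon .$$
The inequality $f(x+\eta u_n)\le f(x)+\eta f(u_n)$ therefore reads
$$d(x)\le(1+\eta)H(\rho^\eta)-H(x_{\rm s})-\eta H(u_n).$$
As $\eta\to0$, we have $H_\alpha(\rho^\eta)\to H_\alpha(x_{\rm s})$ for $\alpha>0$, while $H_0(\rho^\eta)=\ln n$. Hence
$$d(x)\le\mu(\{0\})\ln(n/r). \tag{3.1}$$

Since $\epsilon^2=0$, the vector $x^{\otimes m}$ has only $r^m+m(n-r)r^{m-1}$ nonzero entries, and $r^m$ of them have nonzero standard part. Applying (3.1) to it gives $m\,d(x)\le\mu(\{0\})\ln(1+mn)$ for every $m$. Thus $d(x)=0$. ∎

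### 3.4. The Case $p=\infty$

Here we define $G$ on real vectors by $f(\mathbf 1_n+y\epsilon)=1+G(y)\epsilon$. Write $y\preceq z$ if there is an injection $\iota$ of index sets with $y_j\le z_{\iota(j)}$ for all $j$. By multiplicativity and Lemma 3.3,
$$G(y\boxplus z)=G(y)+G(z),\qquad y\preceq z\Rightarrow G(y)\le G(z),\qquad G(b)=b\ \ (b\in\mathbb R). \tag{3.2}$$

The following lemma is a counting version of [15, Theorem 1]. Its proof follows the scheme of [14, 15], namely large deviations followed by the Riesz representation theorem.

**Lemma 3.6.** *There is a unique pair $(\nu,c)$ as in Theorem 3.2(iii) such that $G(y)=c\ln n+\int F_T(y)\,d\nu(T)$ for all $n$ and $y\in\mathbb R^n$.*

*Proof.* For $y\in\mathbb R^n$, the function $\phi_y(T)=F_T(y)/(1+T)$ extends continuously to $[0,\infty]$, with $\phi_y(\infty)=\ln n$. Also $\phi_{y\boxplus z}=\phi_y+\phi_z$. Put $w=(1,1)$, so that $\phi_w\ge\ln2$ and $G(w)\ge1$.

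**Step 1: $\phi_y\le\phi_z$ implies $G(y)\le G(z)$.** The hypothesis gives $\max y\le\max z$ and $J_y\le J_z$. Fix $\delta>0$ and a finite grid in $[\min y,\max y]$ that contains both endpoints and has mesh at most $\delta$. Let $k=\lceil\delta m\rceil$. By Lemma 2.4, for large $m$ every grid point $t'$ satisfies
$$C_m(y,t')\le2^kC_m(z,t').$$

Given $t\in[\min y,\max y]$, choose a grid point $t'\in[t-\delta,t]$. The vector $w^{\boxplus k}$ has $2^k$ entries, all equal to $k\ge\delta m$. Hence $z^{\boxplus m}\boxplus w^{\boxplus k}$ has at least $2^kC_m(z,t')\ge C_m(y,t)$ entries that are at least $mt$. Matching entries in decreasing order gives $y^{\boxplus m}\preceq z^{\boxplus m}\boxplus w^{\boxplus k}$. By (3.2), $mG(y)\le mG(z)+kG(w)$. Divide by $m$, let $m\to\infty$, and then let $\delta\to0$.

**Step 2: Representation.** The functions $(\phi_y-\phi_z)/m$ form a rational vector space $V\subset C[0,\infty]$ containing every $\phi_y$. By Step 1,
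$$\Lambda\big((\phi_y-\phi_z)/m\big)=\big(G(y)-G(z)\big)/m$$
is a well-defined, positive, $\mathbb Q$-linear functional on $V$. Comparison with rational multiples of $\phi_w$ gives $\Lambda(h)\le G(w)\max(h/\phi_w)$.

Thus $\Lambda$ extends by continuity to the real subspace $\overline V$. By the Hahn–Banach theorem it extends to $C[0,\infty]$ with the same bound, and this bound makes the extension positive. Therefore $G(y)=\int\phi_y\,d\omega$ for a finite positive measure $\omega$ on $[0,\infty]$. Put $c=\omega(\{\infty\})$ and $d\nu=d\omega/(1+T)$ on $[0,\infty)$. Then $\nu$ has finite mean, and $G(1)=1$ shows that it has mass one.

**Step 3: Uniqueness.** For $b>0$, let $y^N=(0)\oplus(-b\ln N)\mathbf 1_N$. Dominated convergence gives
$$\lim_{N\to\infty}\frac{G(y^N)}{\ln N}=c+\int(T-b)_+\,d\nu(T).$$
This function of $b$ tends to $c$ at infinity and has right derivative $-\nu((b,\infty))$. It therefore determines $(\nu,c)$. ∎

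It remains to show that entries of submaximal standard part have no influence.

**Lemma 3.7.** *If $x_{\rm s}\ne0$, then $f(x)=\|x_{\rm s}\|_\infty\big(1+G(y(x))\epsilon\big)$.*

*Proof.* By Lemma 3.6, $f(\mathbf 1_n)=1+\kappa\ln n\,\epsilon$ with $\kappa=c+\int T\,d\nu$. Fix a real $\tau\in(0,1)$ and write $f(1,\tau)=1+\gamma\epsilon$. Monotonicity gives $\gamma\ge0$.

Let $E_j$ be the set of positions where $(1,\tau)^{\otimes m}$ is at least $\tau^j$. Then $|E_j|=\sum_{l\le j}\binom ml\le(m+1)^j$, and
$$(1,\tau)^{\otimes m}=\sum_{j=0}^{m-1}(\tau^j-\tau^{j+1})\mathbf 1_{E_j}+\tau^m\mathbf 1_{E_m}.$$
This is a convex combination, so the triangle inequality gives $m\gamma\le\kappa\ln(m+1)\sum_{j\ge0}j\tau^j$. Letting $m\to\infty$ shows that $f(1,\tau)=1$.

After sign changes, a permutation, and a real rescaling, we have $x=v\oplus z$. Here $v=\mathbf 1_r+y(x)\epsilon$, and $z\ge0$ has $n$ entries whose standard parts are less than some $\tau\in(0,1)$. The nonnegative vector $v\otimes(1,\tau)^{\otimes n}$ contains the entries of $v$ and $n$ further entries equal to $\tau v_1$. By monotonicity,
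$$f(v)\le f(x)\le f(v)f(1,\tau)^n=f(v).\qquad∎$$

### 3.5. Proof of the Classification

*Proof of Theorem 3.2.* **Necessity and uniqueness.** Lemma 3.3(i) supplies $p$ and the formula for $x_{\rm s}=0$. For $p=1$, apply Lemmas 3.4 and 3.5 after sign changes and rescaling. For $p=\infty$, apply Lemmas 3.6 and 3.7. For $1<p<\infty$, define an additive functional by $f\big((\rho_j^{1/p})_j\big)=1+R(\rho)\epsilon$. Since $\|\cdot\|_p$ is differentiable away from $0$, Lemma 3.3 gives (ii).

**Sufficiency for $p<\infty$.** In case (i), set $R=-\int H_\alpha\,d\mu$. In both cases,
$$f(x)=\|x\|_p+\psi(x_{\rm s})\epsilon,\qquad \psi(v)=\|v\|_pR(\rho_p(v)),\quad\psi(0)=0 .$$
We have $\psi(av)=|a|\psi(v)$ for real $a$, and $\psi(v\otimes v')=\psi(v)\|v'\|_p+\|v\|_p\psi(v')$. With Lemma 2.1, this gives every axiom except the triangle inequality.

For that inequality, it suffices to show $\psi(v+v')\le\psi(v)+\psi(v')$ for nonzero real vectors with $\|v+v'\|_p=\|v\|_p+\|v'\|_p$. If $p>1$, strict convexity makes $v$ and $v'$ positively proportional, so equality holds. If $p=1$, then $|v+v'|=|v|+|v'|$ entrywise, and the claim follows from the concavity of $H_\alpha$ for $\alpha\le1$.

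**Sufficiency for $p=\infty$.** The function $G(y)=c\ln n+\int F_T(y)\,d\nu$ is convex on each $\mathbb R^n$ and satisfies (3.2). When the standard parts are nonzero, $y(x\otimes x')=y(x)\boxplus y(x')$, which gives multiplicativity. If $x_{\rm s}=0$, both $f(x\otimes x')$ and $f(x)f(x')$ equal $\|x_{\rm i}\|_\infty\|x'_{\rm s}\|_\infty\epsilon$. Homogeneity follows because $f(a)=|a|$ on scalars. Positivity and the invariances are clear.

For the triangle inequality, put $a=\|x_{\rm s}\|_\infty$ and $a'=\|x'_{\rm s}\|_\infty$, with $a\ge a'$. We may assume $\|x_{\rm s}+x'_{\rm s}\|_\infty=a+a'$, since otherwise the standard parts decide.

- If $a=a'=0$, the inequality is the real one for the infinitesimal parts.
- If $a>0=a'$, then $y(x+x')\le y(x)+(\|x'_{\rm i}\|_\infty/a)\mathbf 1$, and (3.2) applies.
- If $a'>0$, then $\mathcal J=\mathcal I(x+x')$ lies in $\mathcal I(x)\cap\mathcal I(x')$, and the signs of $x_{\rm s}$ and $x'_{\rm s}$ agree on $\mathcal J$. Hence $(a+a')\,y(x+x')=a\,y(x)|_{\mathcal J}+a'\,y(x')|_{\mathcal J}$. Convexity and (3.2) give $(a+a')G(y(x+x'))\le aG(y(x))+a'G(y(x'))$. ∎

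### 3.6. Polar Norms

The real 1-norm and $\infty$-norm are polar to each other, so one might expect polarity to carry family (i) into family (iii). This happens only for a two-parameter subfamily. Define $f^\circ(v)$ as the least upper bound in $\mathbb{DR}$ of $\{v^\top x:f(x)=1\}$.

**Proposition 3.8.** *Let $f$ be as in Theorem 3.2(i). Then $f^\circ$ exists, and it is multiplicative if and only if $\mu=T\delta_1+c\delta_0$ with $T,c\ge0$. In that case it is the norm of Theorem 3.2(iii) with data $(\delta_T,c)$.*

The same Shannon–Hartley mixtures appear in the theorem of Aczél, Forte, and Ng [1] on subadditive entropies.

*Proof.* If $v_{\rm s}=0$, then $f^\circ(v)=\|v_{\rm i}\|_\infty\epsilon$. Otherwise we may assume $v\ge0$ and $\|v_{\rm s}\|_\infty=1$, and restrict to $x\ge0$. Put $H=\int H_\alpha\,d\mu$. The condition $f(x)=1$ says that $\rho=x_{\rm s}$ is a probability vector and $\mathbf 1^\top x_{\rm i}=H(\rho)$.

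The standard part of $v^\top x$ is at most $1$, with equality exactly when $\rho$ is supported in $\mathcal I(v)$. In that case $x_{\rm i}\ge0$ outside $\mathcal I(v)$, so the infinitesimal part is at most $v_{\rm i}^\top\rho+H(\rho)$. This value is attained at $x=(1+H(\rho)\epsilon)\rho$. Consequently,
$$f^\circ(v)=1+H^*(y(v))\epsilon,\qquad H^*(y)=\sup_\rho\big(y^\top\rho+H(\rho)\big).$$
If $\mu=T\delta_1+c\delta_0$, the Gibbs variational principle gives $H^*(y)=F_T(y)+c\ln n$ on $\mathbb R^n$, as claimed.

Conversely, suppose that $H^*$ is additive under $\boxplus$. Put $T=\mu(\{1\})$ and $y=(0,1)$. The function $y^\top\rho+TH_1(\rho)$ has a unique maximizer $\gamma\ne u_2$, with value $F_T(y)$. Test $H^*(y^{\boxplus m})$ at $\rho=(1-\eta)\gamma^{\otimes m}+\eta u_2^{\otimes m}$, where $0<\eta<1$. By concavity and nonnegativity, the linear and Shannon terms together contribute at least $(1-\eta)mF_T(y)$. For $\alpha<1$,
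$$m\ln2+\frac\alpha{1-\alpha}\ln\eta\le H_\alpha(\rho)\le m\ln2 .$$
Dividing by $m$, letting $m\to\infty$, and then letting $\eta\to0$ yields $H^*(y)\ge F_T(y)+\mu([0,1))\ln2$.

Since $H_0\le\ln2$ on two points, the continuous function
$$\big[y^\top\rho+TH_1(\rho)\big]+\int_{(0,1)}H_\alpha(\rho)\,d\mu$$
must attain the value $F_T(y)+\mu((0,1))\ln2$. If $\mu((0,1))>0$, this requires both $\rho=\gamma$ and $\rho=u_2$, which is impossible. ∎

## 4. Dual Exponents

Some norms in Theorem 3.2 arise by letting the exponent vary together with the vector. We parametrize by $\theta=1/p$, so that $p=\infty$ is included.

**Definition 4.1.** Let $\theta\in\mathbb{DR}$ with $0\le\theta\le1$. We set $\|x\|_{[\theta]}=a+b\epsilon$ if
$$\|x_{\rm s}+tx_{\rm i}\|_{1/(\theta_{\rm s}+t\theta_{\rm i})}=a+bt+o(t)\qquad(t\downarrow0).$$

**Proposition 4.2.** *This expansion exists, and $\|\cdot\|_{[\theta]}$ is a multiplicative vector norm. For $x_{\rm s}\ne0$,*
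$$\|x\|_{[\theta]}=\begin{cases}\|x\|_p\big(1+\theta_{\rm i}H_1(\rho_p(x_{\rm s}))\epsilon\big),&\theta_{\rm s}=1/p>0,\\[2pt] \|x_{\rm s}\|_\infty\big(1+F_T(y(x))\epsilon\big),&\theta=T\epsilon .\end{cases}$$

*Proof.* For $x_{\rm s}=0$, the value is $\|x_{\rm i}\|_{1/\theta_{\rm s}}\epsilon$. For real $\vartheta>0$ and $v\ne0$, differentiation gives $\partial_\vartheta\ln\|v\|_{1/\vartheta}=H_1(\rho_{1/\vartheta}(v))$. This is jointly continuous in $(\vartheta,v)$, so the mean value theorem gives the first formula.

If $\theta=T\epsilon$ with $T>0$, then $(|x^j_{\rm s}+tx^j_{\rm i}|/\|x_{\rm s}\|_\infty)^{1/(Tt)}$ tends to $e^{y(x)_j/T}$ for $j\in\mathcal I(x)$, and to $0$ otherwise. Summing and raising to the power $Tt$ gives the second formula. The case $T=0$ is immediate. Finally, $\theta_{\rm s}=1$ forces $\theta_{\rm i}\le0$, so all these functions occur in Theorem 3.2. ∎

Thus temperature is an infinitesimal value of $1/p$. The next result is a dual counterpart of Bohnenblust's characterization of the $p$-norms [3].

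**Theorem 4.3.** *Let $f$ be a multiplicative vector norm with standard part $\|\cdot\|_p$. If $1<p<\infty$, assume that $t\mapsto f(1,t)_{\rm i}$ is Lebesgue measurable on $(0,\infty)$. Then*
$$f(x\oplus x')=f\big(f(x),f(x')\big)\quad\text{for all }x,x' \tag{4.1}$$
*if and only if $f=\|\cdot\|_{[\theta]}$ for some dual $\theta$ with $0\le\theta\le1$.*

We use the following form of Faddeev's theorem.

**Lemma 4.4** (Lee [10]). *Let $R$ be a symmetric real function on strictly positive probability vectors, with $R(t,1-t)$ Lebesgue measurable on $(0,1)$. If*
$$R\big(t\rho_1,(1-t)\rho_1,\rho_2,\dots,\rho_n\big)=R(\rho)+\rho_1R(t,1-t) \tag{4.2}$$
*for all such $\rho$ and all $0<t<1$, then $R$ is a real multiple of $H_1$.*

*Proof of Theorem 4.3.* Every real $q$-norm satisfies (4.1). Since $\|\cdot\|_q\le\|\cdot\|_1$, errors of size $o(t)$ in the inner norms change the outer norm by $o(t)$, uniformly in $q$. Hence $\|\cdot\|_{[\theta]}$ satisfies (4.1). Conversely, assume (4.1).

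**Case 1: $p<\infty$.** Write $f(x)=\|x\|_p(1+R(\rho_p(x_{\rm s}))\epsilon)$. Identity (4.1) implies $f(x\oplus x')=f(f(x)\oplus x')$. Take
$$x=\big((t\rho_1)^{1/p},((1-t)\rho_1)^{1/p}\big),\qquad x'=(\rho_j^{1/p})_{j\ge2}.$$
Then $f(x)=\rho_1^{1/p}(1+R(t,1-t)\epsilon)$ and $\|f(x)\oplus x'\|_p=1+\rho_1R(t,1-t)\epsilon$, which gives (4.2). For $p=1$, the functional $R$ is convex and nonpositive, so measurability is automatic. Lemma 4.4 gives $R=bH_1$, with $b\le0$ if $p=1$. Take $\theta=1/p+b\epsilon$.

**Case 2: $p=\infty$.** Now $G(y\oplus z)=G(G(y),G(z))$. Let $\kappa=c+\int T\,d\nu$. If $\kappa=0$, then $f=\|\cdot\|_{[0]}$. Otherwise, zero vectors of lengths $m$ and $n$ give
$$G(\kappa\ln m,\kappa\ln n)=\kappa\ln(m+n)=F_\kappa(\kappa\ln m,\kappa\ln n).$$
Both $G$ and $F_\kappa$ are continuous and commute with adding a constant to all entries. They therefore agree on $\mathbb R^2$, and by induction on every $\mathbb R^n$. Take $\theta=\kappa\epsilon$. ∎

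## 5. Multiplicative Dual-Valued Matrix Norms

Every dual matrix has a decomposition $A=U\Sigma V^\top$, where $U,V$ are orthogonal dual matrices and $\Sigma$ is diagonal. Its diagonal $\sigma(A)$, nonnegative and arranged in nonincreasing order, is unique [5, Theorem 3.3].

**Definition 5.1.** A *multiplicative unitarily invariant norm* is a function $\mathcal F$ on dual matrices of all sizes such that

1. $\mathcal F$ is a dual-valued norm in each size;
2. $\mathcal F$ is unchanged by appending zero rows or columns, and by multiplication by orthogonal dual matrices;
3. $\mathcal F(A\otimes B)=\mathcal F(A)\mathcal F(B)$.

**Theorem 5.2.** *The multiplicative unitarily invariant norms are exactly the functions $\mathcal F(A)=f(\sigma(A))$, with $f$ as in Theorem 3.2.*

The passage to matrices follows the classical majorization argument [12], with (2.1) in place of division.

**Lemma 5.3.** *Let $f$ be a multiplicative vector norm, and let $x,z\in\mathbb{DR}^n$ be nonnegative with $x$ nonincreasing. If $\sum_{j\le l}x_j\le\sum_{j\le l}z_j$ for all $l$, then $f(x)\le f(z)$.*

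*Proof.* We induct on the number of entries in which $x$ and $z$ differ. If $x\le z$, apply Lemma 3.3(ii). Otherwise let $k$ be the first index with $x_k>z_k$. Some $j<k$ has $z_j>x_j$, so $z_j>x_j\ge x_k>z_k$.

Let $\delta=\min\{z_j-x_j,\,x_k-z_k\}$, and obtain $z'$ from $z$ by moving $\delta$ from entry $j$ to entry $k$. By (2.1), $\delta=\lambda(z_j-z_k)$ with $0\le\lambda\le1$. Thus $z'$ is a dual convex combination of $z$ and a transposition of $z$, and $f(z')\le f(z)$.

We have $z'\ge0$ and $z'_l\ge x_l$ for $l<k$, while the partial sums from $k$ onward are unchanged. So $z'$ satisfies the hypotheses and agrees with $x$ in more entries. ∎

*Proof of Theorem 5.2.* Given $\mathcal F$, the function $f(x)=\mathcal F({\rm diag}\,x)$ satisfies Definition 3.1, and $\mathcal F(A)=f(\sigma(A))$.

Conversely, let $f$ be given. We have $\sigma(aA)=|a|\sigma(A)$, and $\sigma(A\otimes B)=\sigma(A)\otimes\sigma(B)$ up to order and zeros. Only the triangle inequality remains.

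For small $t>0$, the diagonal of $\Sigma_{\rm s}+t\Sigma_{\rm i}$ is nonnegative and nonincreasing. Hence the dual continuation of the Ky Fan $k$-norm equals $\sum_{j\le k}\sigma_j(A)$ at $\Sigma$, and by Lemma 2.1 also at $A$. Its triangle inequality shows that Lemma 5.3 applies to $x=\sigma(A+B)$ and $z=\sigma(A)+\sigma(B)$. Therefore $f(\sigma(A+B))\le f(\sigma(A))+f(\sigma(B))$. ∎

The resulting formulas are explicit. The same reasoning shows that $\|\sigma(A)\|_p$ is the dual-valued Schatten norm $\|A\|_{S_p}$, and the standard part of $\sigma(A)$ is $\sigma(A_{\rm s})$.

For $p=\infty$, suppose that $A_{\rm s}\neq O$ and its largest singular value has multiplicity $r$. Let $U_1,V_1$ contain the corresponding singular vectors, and set
$$M={\rm sym}(U_1^\top A_{\rm i}V_1)/\|A_{\rm s}\|_2,\qquad {\rm sym}(X)=\tfrac12(X+X^\top).$$
By [20, Proposition 5.9], for $k\le r$ the dual-valued Ky Fan $k$-norm has infinitesimal part $\|A_{\rm s}\|_2\sum_{j\le k}\lambda_j(M)$, with eigenvalues in nonincreasing order. Thus $y(\sigma(A))$ lists the eigenvalues of $M$, and
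$$\mathcal F(A)=\|A_{\rm s}\|_2\Big(1+\epsilon\Big[c\ln r+\int T\ln{\rm tr}\,e^{M/T}\,d\nu(T)\Big]\Big). \tag{5.1}$$
At $T=0$, the integrand means $\lambda_{\max}(M)$.

## 6. Causal Emergence

### 6.1. Definitions

Following [20], a dual transitional probability matrix (DTPM) is a square dual matrix $P\ge O$ with $\mathbf 1^\top P=\mathbf 1^\top$. Let the nonzero rows of $P_{\rm s}\in\mathbb R^{n\times n}$ be $r_j\rho^j$, where $r_j>0$ and $\rho^j$ is a probability vector. The effective information, in bits, is given by
$$(\ln2)\,{\rm EI}(P_{\rm s})=\ln n-\frac1n\sum_jr_jH_1(\rho^j). \tag{6.1}$$

**Definition 6.1.** Let $f$ be a multiplicative vector norm. The *row-wise norm* of $A\in\mathbb{DR}^{m\times n}$, with rows $a_1,\dots,a_m$, is
$$\mathcal N_f(A)=f(\mathbf 1_n)^{-1}\sum_{j=1}^mf(a_j).$$

This is a dual-valued matrix norm in each size, though in general it is not unitarily invariant. It is multiplicative, because the rows of $A\otimes B$ are Kronecker products of rows. The triangle inequality gives $\mathcal N_f(PA)\le\mathcal N_f(A)$ for every DTPM $P$.

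### 6.2. Effective Information as a Norm

The time reversal of a doubly stochastic chain $P$, with respect to the uniform distribution, is $P^\top$. Invariance under this operation selects EI from the whole of Theorem 3.2, with no regularity assumption.

**Theorem 6.2.** *For a multiplicative vector norm $f$, the following are equivalent.*

(i) *$\mathcal N_f(P^\top)=\mathcal N_f(P)$ for every real doubly stochastic matrix $P$.*

(ii) *For some $\kappa\ge0$, $f=\|\cdot\|_{[1-\kappa\epsilon]}$, the norm of exponent $1+\kappa\epsilon$.*

(iii) *For some $\kappa\ge0$, every DTPM satisfies $\mathcal N_f(P)=1+\kappa(\ln2)\,{\rm EI}(P_{\rm s})\,\epsilon$.*

*Proof.* (ii)⇒(iii). By Proposition 4.2, row $j$ of $P$ has norm $\mathbf 1^\top a_j-\kappa r_jH_1(\rho^j)\epsilon$. The second term is absent if the row has zero standard part. The entries of $P$ sum to $n$, and $f(\mathbf 1_n)=n(1-\kappa\ln n\,\epsilon)$. Now (6.1) gives (iii), with the same $\kappa$.

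(iii)⇒(i). For a doubly stochastic matrix, (6.1) depends only on the multiset of entries.

(i)⇒(ii). Let $\rho=(k_1,\dots,k_d)/K$ be a probability vector with positive integers $k_j$. Put $\ell=k_1\cdots k_d$ and $n=K\ell$, and define
$$P=[B_1,\dots,B_d],\qquad B_j=\frac{\rho_j}{\ell}\,I_{k_j}\otimes\big(\mathbf 1_{n/k_j}\mathbf 1_\ell^\top\big).$$
Up to order and zeros, every row of $P$ is $\rho\otimes u_\ell$, and each of the $n\rho_j$ columns of $B_j$ is $u_{\ell/\rho_j}$. Thus $P$ is doubly stochastic, and (i) gives
$$f(\rho)f(u_\ell)=\sum_j\rho_jf(u_{\ell/\rho_j}). \tag{6.2}$$

The standard part of (6.2) is $\|\rho\|_p=\sum_j\rho_j\,\rho_j^{1-1/p}$. If $1<p\le\infty$ and $\rho$ is not uniform, Hölder's inequality makes the right side strictly smaller. Hence $p=1$.

In the notation of Lemma 3.4, the infinitesimal part of (6.2) is then
$$H(\rho)+\kappa\ln\ell=\kappa\sum_j\rho_j\ln(\ell/\rho_j).$$
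So $H=\kappa H_1$ at positive rational probability vectors. A finite concave function is continuous on the open simplex, and zero padding covers the boundary. Therefore $H=\kappa H_1$ everywhere, which is (ii). ∎

For $\kappa>0$, a coarse-graining thus increases EI exactly when it increases this norm. The convexity of EI, its additivity for independent chains, and the inequality ${\rm EI}(PP')\le{\rm EI}(P')$ become the triangle inequality, multiplicativity, and contractivity of $\mathcal N_f$.

### 6.3. The Number of Macro-States

The experiments in [20] suggest that infinitesimal parts of norms can reveal the number of macro-states. We prove a statement of this kind for the free-energy norms, when the coupling between classes is infinitesimal.

Let $P$ be a DTPM whose standard part is block diagonal, with $k$ entrywise positive blocks on classes $\Omega_1,\dots,\Omega_k$. Let $\pi^l$ be the stationary distribution of block $l$, extended by zero. The aggregated generator, as in Simon and Ando [19], is
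$$Q_{lm}=\mathbf 1_{\Omega_l}^\top P_{\rm i}\,\pi^m .$$
Its off-diagonal entries are nonnegative and its columns sum to zero. Assume that $Q$ is irreducible, with stationary distribution $q>0$. Put
$$D={\rm diag}(q),\qquad L=-{\rm sym}(D^{-1/2}QD^{1/2}).$$

Let $\pi_{\rm s}=\sum_lq_l\pi^l$. Since $Qq=0$, the vector $P_{\rm i}\pi_{\rm s}$ sums to zero on each class. It therefore equals $(I-P_{\rm s})\pi_{\rm i}$ for some $\pi_{\rm i}$, and $\pi=\pi_{\rm s}+\pi_{\rm i}\epsilon$ satisfies $P\pi=\pi$. With $\Pi={\rm diag}(\pi)$, we use the usual normalization $\widehat P=\Pi^{-1/2}P\,\Pi^{1/2}$.

**Proposition 6.3.** *Under these assumptions, for every $T>0$,*
$$\|\sigma(\widehat P)\|_{[T\epsilon]}=1+g_T\,\epsilon,\qquad e^{g_T/T}={\rm tr}\,e^{-L/T}.$$
*The function $e^{g_T/T}$ is nondecreasing in $T$, with limits $1$ as $T\to0$ and $k$ as $T\to\infty$. The dual-valued spectral norm of $\widehat P$ equals $1$ for every such chain.*

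*Proof.* Let $W$ have the orthonormal columns $w_l=\sqrt{\pi^l}$, taken entrywise. Then
$$\Pi_{\rm s}^{1/2}w_l=\sqrt{q_l}\,\pi^l,\qquad \Pi_{\rm s}^{-1/2}w_l=\mathbf 1_{\Omega_l}/\sqrt{q_l},$$
so $\widehat P_{\rm s}W=\widehat P_{\rm s}^\top W=W$. Apply Perron's theorem to the positive blocks of $\widehat P_{\rm s}^\top\widehat P_{\rm s}$. It shows that the largest singular value of $\widehat P_{\rm s}$ is $1$, with multiplicity $k$, and that we may take $U_1=V_1=W$.

With $E=\frac12\Pi_{\rm s}^{-1}\Pi_{\rm i}$, we have
$$\widehat P_{\rm i}=\Pi_{\rm s}^{-1/2}P_{\rm i}\Pi_{\rm s}^{1/2}+\widehat P_{\rm s}E-E\widehat P_{\rm s}.$$
The last two terms cancel after compression by $W$, so $W^\top\widehat P_{\rm i}W=D^{-1/2}QD^{1/2}$. Hence $M=-L$ in (5.1), which proves the formula.

The matrix $QD$ has zero row and column sums. Thus $-{\rm sym}(QD)=D^{1/2}LD^{1/2}$ is the Laplacian of a connected weighted graph. It follows that $L$ is positive semidefinite with a one-dimensional kernel, which gives the remaining assertions. ∎

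## 7. Conclusions

We have classified the multiplicative dual-valued norms of Definitions 3.1 and 5.1. Table 1 lists the matrix norms for $A_{\rm s}\ne O$, where $\rho=\rho_p(\sigma(A_{\rm s}))$.

**Table 1.** Multiplicative unitarily invariant dual-valued norms.

| Standard part | Formula | Dual continuation | Dual exponent |
|---|---|---|---|
| Nuclear | $\Vert A\Vert_{S_1}\big(1-\epsilon\int_{[0,1]}H_\alpha(\rho)\,d\mu\big)$ | $\mu=0$ | $\mu=\kappa\delta_1$ |
| Schatten, $1<p<\infty$ | $\Vert A\Vert_{S_p}\big(1+R(\rho)\epsilon\big)$ | $R=0$ | $R=bH_1$ |
| Spectral | $\Vert A_{\rm s}\Vert_2\big(1+\epsilon[c\ln r+\int T\ln{\rm tr}\,e^{M/T}d\nu]\big)$ | $(\nu,c)=(\delta_0,0)$ | $(\nu,c)=(\delta_T,0)$ |

Strict convexity leaves the additive functional unrestricted for $1<p<\infty$, while the flat faces of the two endpoint norms force entropies and free energies. The link between norms and effective information then becomes an exact identity at the exponent $1+\epsilon$. Proposition 6.3 covers only infinitesimal coupling, and it does not prove the Ky Fan selection rule observed numerically in [20]. Error bounds for small finite coupling, and a classification over $\mathbb R[\epsilon]/(\epsilon^3)$, are left for future work.
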